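# A short proof of the iteration bound for an output space algorithm for linear fractional programs in nonnegative form

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ge and Jiao stated an explicit bound $\hat N$ on the number of iterations of their branch-relaxation-bound algorithm for minimizing a sum of linear ratios over a bounded mixed-integer linear set. We give a short proof of this bound for instances in nonnegative form, that is, with nonnegative variables and nonnegative denominator coefficients, constant terms included. The proof uses one box inclusion and one weight that is conserved under bisection. Every instance can be rewritten in this form, and the unchanged algorithm then solves it within the bound $\hat N$ of the original data. Two examples show that the rewriting cannot be omitted in general: for arbitrary signs, the theorem as published is false.

**Keywords:** linear fractional program; global optimization; branch-and-bound algorithm; iteration complexity

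**Mathematics Subject Classification:** 65K05, 90C26, 90C32

## 1. Introduction

Sums of linear ratios occur as objectives in hospital management [2] and bond portfolio optimization [3], among other areas. Many global methods for them search a space whose dimension depends only on the number of ratios. Examples are the image space method of Falk and Palocsay [4] and the branch-and-bound methods of Benson [5] and Kuno [6].

More recently, Jiao et al. [7] combined the Charnes-Cooper transformation [8] with a direct linear relaxation. He et al. [9] studied the convexification properties of that transformation. Iteration estimates have also been given for related image space schemes, for instance by Jiao et al. [10]. Ge and Jiao [1] allowed integer variables and proposed an output space branch-relaxation-bound algorithm (OSBRBA) for

$$
\text{(LFP)}\qquad \min\ f(x)=\sum_{i=1}^p\frac{d_i^\top x+c_i}{e_i^\top x+g_i}\quad\text{s.t. } x\in\chi=\{x\in\mathbb R^{n_a}\times\mathbb Z^{n_q}\mid Ax\le b\}.
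$$

Here $n=n_a+n_q$, the set $\chi$ is nonempty and bounded, and $D_i(x):=e_i^\top x+g_i>0$ on $\chi$. Put

$$
t_i^0=\min_{x\in\chi}\frac1{D_i(x)},\qquad T_i^0=\max_{x\in\chi}\frac1{D_i(x)},\qquad \lambda=nM\sigma+\mu,
$$

where $M=\max_j\max_{x\in\chi}|x_j|$, $\sigma=\max_{i,j}|d_{ij}|$ and $\mu=\max_i|c_i|$. (In [1] the maximum defining $M$ is indexed by the ratios, but it is used there for all $n$ coordinates.) The main theorem of that paper [1, Theorem 3.2] says that the OSBRBA finds a globally $\epsilon$-optimal solution within

$$
\hat N=\left\lfloor\prod_{i=1}^p\max\left\{\frac{2p\lambda}{\epsilon}(T_i^0-t_i^0),\,1\right\}\right\rfloor \tag{1.1}
$$

iterations. Call an instance *nonnegative* if $\chi\subseteq\mathbb R^n_+$, $e_i\ge0$ and $g_i\ge0$ for all $i$. The numerators are unrestricted. The contributions of this article are the following.

1. We give a short proof that the OSBRBA solves every nonnegative instance in at most $\hat N-1$ iterations.
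2. We obtain the same bound, with the same constants, for every instance of (LFP), provided that it is first rewritten in nonnegative form.
3. We show that neither the sign condition on the variables nor that on the denominators can simply be dropped. So the statement in [1], which has neither, needs a correction.

The closest earlier proof is that of [1], and we keep its plan of a gap estimate followed by a count. That proof bounds from below every edge of every rectangle produced, compares volumes, and ends with a contradiction in two cases. Another customary count bounds the number of halvings in each coordinate by a rounded logarithm. We need none of these steps. We evaluate the product in (1.1) on subrectangles and observe that bisection splits it exactly in half.

This observation is an instance of Kraft's equality for binary trees [11], or of the potential method [12]. The homogeneous notation $(x,1)/D_i(x)$ is standard [8, 9], as are splitting a free variable and naming a denominator as a variable (see, e.g., [5]). No result from these sources is used in the proofs.

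Section 2 treats the relaxation and the nonnegative form. Section 3 recalls the algorithm and proves the bound. Section 4 gives the two examples, and Section 5 concludes.

## 2. Equivalent problems and the relaxation error

The Charnes-Cooper form of (LFP) is

$$
\text{(EP)}\qquad\min\ G(x,y,s)=\sum_{i=1}^p(d_i^\top s_i+c_iy_i)\quad\text{s.t. } x\in\chi,\ \ e_i^\top s_i+g_iy_i=1,\ \ s_i=y_ix\ \ (1\le i\le p).
$$

Its feasible points are exactly the *lifts* of the points $x\in\chi$, given by $y_i=1/D_i(x)$ and $s_i=y_ix$, and $G$ equals $f(x)$ at the lift of $x$. Hence $x$ is $\epsilon$-optimal for (LFP), meaning $f(x)\le\min_\chi f+\epsilon$, if and only if its lift is $\epsilon$-optimal for (EP).

Let $H^0=\prod_i[t_i^0,T_i^0]$. For a rectangle $H=\prod_i[t_i,T_i]\subseteq H^0$, the relaxation of [1] is

$$
\text{MILRP}(H)\qquad\min\ G(x,y,s)\quad\text{s.t. } x\in\chi,\ \ y\in H,\ \ e_i^\top s_i+g_iy_i=1,\ \ t_ix\le s_i\le T_ix\ \ (1\le i\le p).
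$$

Its feasible set is compact, and we denote its optimal value by $LB(H)$. If $x\ge0$, the lift of $x$ is feasible for MILRP$(H)$ whenever its $y$-part lies in $H$.

The only property of $\lambda$ that we need is

$$
\sum_j|d_{ij}|\,|x_j|+|c_i|\le\lambda\qquad(x\in\chi,\ 1\le i\le p). \tag{2.1}
$$

**Lemma 2.1.** *Let the instance be nonnegative and let $\lambda$ be any number satisfying (2.1). Every feasible point of* MILRP$(H)$ *satisfies*

$$
|f(x)-G(x,y,s)|\le\lambda\sum_{i=1}^p(T_i-t_i).
$$

*Proof.* Fix $i$, and put $z=(x,1)$ and $w=(s_i,y_i)$. The constraints give $t_iz\le w\le T_iz$. Taking scalar products with $(e_i,g_i)\ge0$ gives $t_iD_i(x)\le1\le T_iD_i(x)$. Hence $z/D_i(x)$ lies in the same box $[t_iz,T_iz]$ as $w$. The linear form with coefficients $(d_i,c_i)$ takes these two points to the $i$th terms of $f$ and $G$. By (2.1), it varies over the box by at most $\lambda(T_i-t_i)$. Now sum over $i$. □

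For an arbitrary instance of (LFP), define its *nonnegative form* by

$$
\text{(LFP}^+)\quad
\begin{cases}
\min\ \displaystyle\sum_{i=1}^p\frac{d_i^\top(x^+-x^-)+c_i}{v_i}\\[2mm]
\text{s.t. } A(x^+-x^-)\le b,\quad v_i=D_i(x^+-x^-)\quad(1\le i\le p),\\
\qquad x_j^+\ge0,\quad x_j^-\ge0,\quad x_j^++x_j^-\le M\quad(1\le j\le n),\\
\qquad x^+,x^-\in\mathbb R^{n_a}\times\mathbb Z^{n_q},\quad v\in\mathbb R^p.
\end{cases}
$$

If $\chi\subseteq\mathbb R_+^n$ already, one may fix $x^-=0$, so that only the $p$ continuous variables $v_i$ are added.

**Lemma 2.2.** *Problem* (LFP$^+$) *is a nonnegative instance with the same $p$, $H^0$ and optimal value as* (LFP). *It satisfies (2.1) with the original number $\lambda=nM\sigma+\mu$.*

*Proof.* The map $(x^+,x^-,v)\mapsto x^+-x^-$ sends the feasible set into $\chi$, and it is onto, by taking positive and negative parts. It preserves every numerator and denominator, so $H^0$ and the optimal value are unchanged. The feasible set is bounded, all variables are nonnegative, and each denominator is a single positive variable. Finally, $\sum_j|d_{ij}|(x_j^++x_j^-)+|c_i|\le nM\sigma+\mu$. □

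## 3. The algorithm and its analysis

### 3.1. Branching and bounding steps

The OSBRBA of [1] keeps a list $\Lambda$ of active rectangles and a best known point of $\chi$, the incumbent, whose value is $UB$. Given $\epsilon>0$, it runs as follows.

**Step 0.** Solve MILRP$(H^0)$ and take the $x$-part of the solution as the incumbent. Set $\Lambda=\{H^0\}$ and $LB=LB(H^0)$. Stop if $UB-LB\le\epsilon$.

**Step 1.** Remove from $\Lambda$ a rectangle with the least $LB(H)$, and bisect a longest edge of it.

**Step 2.** Solve the relaxation on each half $H'$. Discard $H'$ if the relaxation is infeasible or $LB(H')>UB$. Otherwise add $H'$ to $\Lambda$, and make the $x$-part of the solution the incumbent if $f(x)<UB$.

**Step 3.** Set $LB=\min_{H\in\Lambda}LB(H)$.

**Step 4.** Stop if $UB-LB<\epsilon$. Otherwise return to Step 1.

An *iteration* is one pass through Steps 1–4. Ties are broken arbitrarily.

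### 3.2. Complexity analysis

**Theorem 3.1.** *Let the instance be nonnegative, let $\epsilon>0$, and define $\hat N$ by (1.1) with any $\lambda$ satisfying (2.1). The OSBRBA stops after at most $\hat N-1$ iterations, and its incumbent is then globally $\epsilon$-optimal.*

*Proof.* Let $(x^*,y^*,s^*)$ be the lift of a minimizer of $f$. A rectangle $H$ containing $y^*$ has $LB(H)\le f(x^*)\le UB$, so it is not discarded. Thus $\Lambda$ always contains such a rectangle at Step 3, and $LB\le f(x^*)\le UB$. The incumbent is therefore $\epsilon$-optimal when the algorithm stops.

Give each rectangle the weight

$$
W(H)=\prod_{i=1}^p\max\left\{\frac{2p\lambda}{\epsilon}(T_i-t_i),\,1\right\}\ge1 .
$$

Suppose that Step 1 bisects edge $q$ of $H$, and let $(x,y,s)$ be the computed solution of MILRP$(H)$. The stopping test has failed, $LB=G(x,y,s)$, and $UB\le f(x)$. By Lemma 2.1,

$$
\epsilon\le UB-LB\le f(x)-G(x,y,s)\le p\lambda\,(T_q-t_q).
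$$

So the $q$th factor of $W(H)$ is at least $2$, and each half of $H$ has weight exactly $W(H)/2$. After $k$ iterations there are $k+1$ rectangles, active or discarded, that have not been bisected, and their weights still add up to $W(H^0)$. Hence $k+1\le\lfloor W(H^0)\rfloor=\hat N$. □

**Theorem 3.2.** *Take any instance of* (LFP) *and any $\epsilon>0$, and compute $\hat N$ from its original data with $\lambda=nM\sigma+\mu$. Applied to* (LFP$^+$)*, the OSBRBA stops after at most $\hat N-1$ iterations. The point $x=x^+-x^-$ obtained from its incumbent is globally $\epsilon$-optimal for* (LFP)*, and its lift is globally $\epsilon$-optimal for* (EP).

*Proof.* Apply Theorem 3.1 to (LFP$^+$), using Lemma 2.2. □

The bound is $\hat N$ if Step 0 is counted as an iteration. The proof also covers constant denominators, for which $H^0$ has volume zero and a comparison of $p$-dimensional volumes gives no information.

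**Remark 3.1.** If $\chi\subseteq\mathbb R^n_+$ but the denominator coefficients have arbitrary signs, the algorithm can also be run without rewriting, at the price of a larger constant. Let $P_i(x)$ be the sum of the positive terms among $e_{i1}x_1,\dots,e_{in}x_n,g_i$, and put $\rho=\max_i\max_{x\in\chi}P_i(x)/D_i(x)$. In the proof of Lemma 2.1, the scalar product with $(e_i,g_i)$ now gives

$$
T_iD_i(x)-(T_i-t_i)P_i(x)\le1\le t_iD_i(x)+(T_i-t_i)P_i(x).
$$

Hence $|1/D_i(x)-\tau|\le\rho(T_i-t_i)$ for all $\tau\in[t_i,T_i]$. Each coordinate $w_j$ equals $\tau z_j$ for some such $\tau$, so the estimate of Lemma 2.1 holds with $\rho\lambda$ in place of $\lambda$. The signs of $e_i$ and $g_i$ enter Theorem 3.1 only through that estimate. The theorem therefore holds with the same replacement in (1.1).

## 4. Examples

The following examples show what can happen when the OSBRBA is applied directly to an instance that is not nonnegative. All computations are exact.

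**Example 1 (a negative denominator coefficient).** Let $L$ be a positive integer, let $K=2^L$ and $\epsilon=1/4$, and consider

$$
\min\ \frac{3-x_1}{Kx_1-(K+1)x_2+2}\quad\text{s.t. } x_1=x_2,\quad 0\le x_1\le1,\quad x\in\mathbb Z^2.
$$

The feasible points are $(0,0)$, with value $3/2$, and $(1,1)$, with value $2$. We have $p=1$, $H^0=[1/2,1]$ and $\lambda=5$, so $\hat N=20$ for every $L$.

Every interval $[t,T]$ produced in Step 0 or in the first $L$ iterations has length at least $1/(2K)$. A feasible point of its relaxation with $x=(0,0)$ must have $s=0$ and $y=1/2$, and hence $t=1/2$ and $G=3/2$. But when $t=1/2$, the point

$$
x=(1,1),\qquad y=\frac12,\qquad s=\left(\frac12+\frac1{2K},\ \frac12\right)
$$

is also feasible, and it has $G=1-1/(2K)<1$. So none of these relaxations returns $x=(0,0)$, however ties are broken.

Throughout the first $L$ iterations we thus have $UB=2$ and $LB<1$, and the incumbent has error $1/2>\epsilon$. Taking $L>20$ contradicts [1, Theorem 3.2]. Since $L$ is arbitrary, no bound depending only on $p$, $\lambda$, $\epsilon$ and $H^0$ is valid for arbitrary denominator signs.

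The faulty step is in the proof of [1, Theorem 3.1], which takes for granted that the lift of a relaxed solution has its $y$-part in the current rectangle. Here the lift of $(1,1)$ has $y=1$, which lies outside $[1/2,T]$ for $T<1$. For nonnegative instances, the scalar product in Lemma 2.1 supplies the missing fact.

**Example 2 (a variable of either sign).** Minimize $x/(x+2)$ over $-1\le x\le1$. Here $H^0=[1/3,1]$ and $G=s$. The constraints $x/3\le s\le x$ force $x\ge0$ and $s\ge0$, so the unique solution of MILRP$(H^0)$ is $(x,y,s)=(0,1/2,0)$. The algorithm stops in Step 0 with $UB=LB=0$. The true minimum is $-1$, so the output is not $\epsilon$-optimal for any $\epsilon<1$.

## 5. Conclusions

For nonnegative instances, the iteration bound of Ge and Jiao follows from two facts: a relaxed point and its lift lie in the same boxes, and the product defining the bound is conserved under bisection. For arbitrary signs the bound can fail on the instance as given. It holds with its original constants once the instance is rewritten as (LFP$^+$). The bound counts mixed-integer subproblems, two per iteration, and does not estimate the cost of solving them.
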